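# WHY PAY FOR THE WHOLE UNION? ROUNDS VERSUS UPLOAD IN SPARSE SECURE AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Labeled multiparty private set union (LMPSU) lets a server add sparse updates without learning who holds which index. In Pollen, the protocol that introduced it, each of the $n$ clients uploads a table as large as the whole union, up to $n$ times its own update. We ask whether hiding ownership forces this overhead.

We show that the answer is set by the number of rounds. With correlated randomness, long labels, and perfect privacy against a semi-honest server colluding with any number of clients, the optimal overhead for $R$ label-carrying rounds is $\Theta(\min\{R,\log n\}\cdot n^{1/R})$, with absolute constants. For fixed $R$ and $\varepsilon>0$, overhead $O(n^{1/R+\varepsilon})$ is attained in polynomial time with labels of polynomial length. The method also works without amortization. It gives a two-round anonymous broadcast of $n$ messages of any length, statistically private against any coalition, in which each party sends $O(n^{0.974}\sigma)$ message lengths at security parameter $\sigma$. A dining cryptographers network sends $n$.

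## 1 INTRODUCTION

Anonymous (2027) shows that per-client index sets let a server re-identify clients in federated learning. That paper proposes to reveal only the union of the index sets, with the labels of equal indices summed. Its protocol, Pollen, securely aggregates blinded invertible Bloom lookup tables. If $n$ clients hold $s$ indices each, the table is provisioned for $ns$ indices, as in Pollen's experiments, and every client uploads all of it. The benefit of sparsity therefore shrinks as the cohort grows.

**Related Work on Hiding Ownership.** The same factor $n$ appears in dining cryptographers networks, or DC-nets (Chaum, 1988). Sun (2018) proves it optimal for a single anonymous sender in a one-shot model. Known unconditional ways around it restrict the adversary or relax privacy. Movahedi et al. (2014) assume a large honest majority. Niu et al. (2019) compute the union and then hide index sets only by randomized response. The closest protocol is that of Tang et al. (2026), which uses two rounds and correlated randomness. Its second message is the dense vector divided by the guaranteed number of honest survivors, so it is dense when few clients are honest. Damgård et al. (2019) prove that some circuits need an $\Omega(n)$ overhead even with preprocessing, but their result does not cover LMPSU.

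Two questions follow. Must a client who trusts no other client pay for everybody's indices? If not, how much does each extra round save? Table 1 summarizes our answers.

Table 1: Upload per client divided by its own input length, under arbitrary collusion.

| Work | Task | Rounds | Overhead | Label length |
|---|---|---|---|---|
| DC-net | broadcast | 1 | $n$ | any |
| Pollen | LMPSU | 1 | $\Theta(n)$ | any |
| Corollary 1 | both | $R$† | $\Theta(\min\{R,\log n\}n^{1/R})$, optimal | $\to\infty$ |
| Theorem 4 | both | $R$† | $O(n^{1/R+\varepsilon})$ | polynomial |
| Theorem 5 | broadcast | 2 | $O(n^{0.974}\sigma)$ | any |

† For LMPSU, after an index phase whose cost does not depend on the label length.

**Threat Model.** Each of $n\ge2$ clients holds at most $s$ indices from a universe $V$ with $|V|\ge ns$. Each index has a label in $\mathbb F^d$, for a finite field $\mathbb F$. Put $L=sd\log|\mathbb F|$, with logarithms in base 2.

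A dealer gives input-independent keys to the clients and the server. In each round, every client uploads a string of prescribed length. It may depend on the client's input and key, the server's key, and all earlier uploads, which the server forwards.

The adversary is semi-honest and computationally unbounded. It controls the server and any set $\mathcal C$ of clients; the other clients form the set $\mathcal H$. A protocol is *private* if the law of the adversary's view is determined by the corrupt inputs and the labeled union of the honest inputs. In *anonymous broadcast*, each client holds one $L$-bit message and the multiset of messages replaces the union. Privacy and correctness are perfect unless stated otherwise.

An LMPSU protocol may begin with an *index phase* that does not touch the labels, followed by $R$ *label rounds*. The overhead $\kappa_R(n)$ is the infimum, over such protocols, of the limiting ratio as $d\to\infty$ between the largest total upload of a client and $L$. Write $H_n=\sum_{h\le n}1/h$, with $H_0=0$.

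**Our Contributions.**

- We prove a lower bound for every number of rounds. It covers nonlinear protocols and unlimited preprocessing.
- We match it within an absolute constant for all $n$ and $R$, and exactly for $R=1$ and $R\ge n$.
- We reach nearly the same exponent in polynomial time, and we beat DC-nets polynomially for messages of any length.

The constructions draw on coded caching (Maddah-Ali and Niesen, 2014). The key step is to show that a caching code, seen modulo what the honest clients send later, does not reveal which of them owns which item.

## 2 Necessity of Interaction

In this section we bound how fast an input can be revealed when ownership must stay hidden. All proofs are in Appendix C.

Fix $n$ disjoint index sets of size $s$. Deal them to the clients in uniformly random order with independent uniform labels, and let $X_i$ be the input of client $i$. For broadcast, let the $X_i$ be independent uniform messages. Assign the protocol's roles to the clients by a public random permutation. Let $\ell_r$ be the average length of an upload in label round $r$.

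**Definition 1 (Revelation Profile).** Let $\mathcal V_r(h)$ be the view after $r$ label rounds when $\mathcal H=\{1,\dots,h\}$. For $h\ge1$, put $a_r(h)=I(X_1;\mathcal V_r(h))$.

**Lemma 1 (Cost of One Round).** *Let $J$ be a nondecreasing integer function on $\{h_0,\dots,n\}$ with $1\le J(h)\le h$. Then*
$$\ell_r\ \ge\ \sum_{h=h_0}^n\frac{a_r(h)-a_{r-1}(J(h))}{J(h)}.$$

Informally, a round of overhead $k$ can enlarge the crowd in which an input is revealed by a factor of about $k$.

**Theorem 1 (Lower Bound).** *Every private LMPSU or anonymous broadcast protocol with $R$ label rounds satisfies, for each integer $1\le k\le n$,*
$$\sum_r\ell_r\ \ge\ k\big[(L-\log n)H_n-(L+\log n)\,R\,H_{k-1}\big].$$
*If $R=1$, then also $\ell_1\ge n(L-\log n)$.*

**Necessity Result.** One round requires overhead $n$. With its aggregation realized by zero-sum pads, Pollen is thus optimal among one-round protocols for long labels, up to its table expansion of about $1.3$. Appendix C explains why small errors do not affect this conclusion.

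## 3 Leakage Characterization of Linear Protocols

### 3.1 What a Plan Reveals

A *plan* is a family of matrices $P_i^r$ known to the dealer, one for each client and round. All have the same number of rows. The matrix $P_i^r$ has $c_i^r$ columns, of which the first $k_i^r$ are its *input columns*. These sizes are public.

Client $i$ holds matrices $x_i^r$ with $k_i^r$ rows and a common width. The target is
$$Y=\sum_{i,r}(\text{input columns of }P_i^r)\,x_i^r.$$
The protocol in Figure 1 (Appendix B) computes $Y$, with client $i$ uploading $c_i^r$ rows in round $r$. Put
$$U_i^r=\operatorname{colspan}P_i^r,\qquad Z^r=\sum_{j\in\mathcal H}\ \sum_{q>r}U_j^q .$$

**Lemma 2 (View of a Plan).** *Figure 1 outputs $Y$. The law of the view is determined by $Y$, the corrupt inputs, the corrupt input columns, and the spaces $U_i^r+Z^r$ for all $i,r$.*

### 3.2 Implications for Protocol Design

We therefore need small spaces $U_i^r$ that treat all honest items alike modulo $Z^r$.

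**Definition 2 (Cascade).** An $R$-round cascade on $K$ parties consists of a finite set $A$ of *types*, subsets $A_i^r\subseteq A$, and subspaces $\Psi_i^r\subseteq\mathbb F^{A\times[K]}$. Writing $e_{\alpha,j}$ for the unit vectors, we require:

- **(C1)** $\Psi_i^r$ is supported on $A_i^r\times[K]$.
- **(C2)** $e_{\alpha,j}\in\Psi_i^r+\sum_{q>r}\Psi_j^q$ for all $\alpha\in A_i^r$ and all $j$.
- **(C3)** Each $e_{\alpha,i}$ lies in $\Psi_i^r$ for some $r$.

Its *cost* is $\max_i\sum_r\dim\Psi_i^r/|A|$.

Think of $e_{\alpha,j}$ as piece $\alpha$ of party $j$'s input. Given vectors $g_{\alpha,j,b}\in\mathbb F^N$, define linear maps $\gamma_b$ by $\gamma_b(e_{\alpha,j})=e_\alpha\otimes g_{\alpha,j,b}$.

**Lemma 3 (Ownership Hiding).** *Assume (C1) and (C2), and let $U_i^r=\sum_b\gamma_b(\Psi_i^r)$. Then all the spaces $U_i^r+Z^r$ are determined by the vectors $g_{\alpha,j,b}$ with $j\notin\mathcal H$ and the spaces $N_\alpha=\operatorname{span}\{g_{\alpha,j,b}:j\in\mathcal H,\ \text{all }b\}$.*

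LMPSU must also hide how many clients hold an index. Figure 2 does so with pads that cancel among the holders of each index.

**Theorem 2 (From Cascades to LMPSU).** *An $R$-round cascade on $n$ parties with cost $\kappa$ gives a private LMPSU protocol with $R$ label rounds. Each client uploads at most $\kappa s(d+|A|)$ field elements in these rounds, and $\operatorname{poly}(n,s,\log|V|,\log|\mathbb F|)$ bits in the index phase. Given the cascade, the dealer and all parties run in expected time polynomial in these parameters, $|A|$ and $d$. Anonymous broadcast has the same bounds with $s=1$ and no index phase.*

## 4 Cascade-based Protocols

For intuition, consider two rounds. Cut each label into pieces, and let a committee of about $\sqrt n$ clients guard each type of piece. In the last round a client speaks only for the pieces it guards, at cost $\sqrt n$. In the first round it speaks for packets, each combining about $\sqrt n$ pieces whose owners guard one another's pieces. This also costs $\sqrt n$. Modulo the pieces that have an honest guard, the packets span every honest piece, whoever owns it.

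### 4.1 The Optimal Trade-off

Our first cascade iterates this idea. It uses the recursion on higher-order symbols that Maddah-Ali and Tse (2012) devised for wireless broadcast with stale channel information, where harmonic numbers also arise.

**Theorem 3 (Ordering Cascade).** *For any integers $n+1=t_0\ge t_1\ge\dots\ge t_R=1$, there is an $R$-round cascade on $n$ parties with $n!$ types and cost at most $\sum_{r=1}^R(t_{r-1}-t_r)/t_r$.*

**Corollary 1 (Rounds versus Upload).** *For all $n\ge2$ and $R\ge1$,*
$$\boxed{\ \tfrac1{10}\min\{R,H_n\}\,n^{1/R}\ \le\ \kappa_R(n)\ \le\ \min\{R,H_n\}\,(n+1)^{1/R}\ }$$
*Moreover, $\kappa_1(n)=n$, and $\kappa_R(n)=H_n$ for $R\ge n$. The same holds for anonymous broadcast.*

### 4.2 Polynomial Time and Short Messages

Theorem 3 cuts labels into $n!$ pieces. To avoid this, we combine placement delivery arrays (Yan et al., 2017) with the designs of Nisan and Wigderson (1994).

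**Theorem 4 (Polynomial Cascade).** *For fixed $R\ge2$ and $\varepsilon>0$, an $R$-round cascade on $n$ parties with $n^{O(1)}$ types and cost $O(n^{1/R+\varepsilon})$ can be built in polynomial time. Hence LMPSU has a polynomial-time private protocol with $R$ label rounds and upload*
$$O(n^{1/R+\varepsilon})\,L+\operatorname{poly}(n,s,\log|V|,\log|\mathbb F|).$$

Short messages cannot be cut up, so we give each message a random type instead. The cascade we use is inspired by the induced matchings of Alon et al. (2012), which Shanmugam et al. (2017) applied to caching. It splits a product expansion by degree, as in Babai et al. (2003). Related cancellation ideas appear in Pudlák et al. (1997).

**Theorem 5 (Subquadratic Anonymous Broadcast).** *For all $L,\sigma\ge1$, there is a polynomial-time two-round anonymous broadcast of $n$ messages of $L$ bits in which each client uploads $O(n^{0.974}\sigma L)$ bits. It fails with probability at most $2^{-\sigma}$. The view of any coalition is within statistical distance $2^{-\sigma}$ of a law determined by its own messages and the multiset of honest messages.*

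By Theorem 1, one round needs $\Omega(nL)$ bits per client once $L\ge2\log n$.

## 5 Evaluation

Table 2 evaluates Theorems 1 and 3. The entries are computed bounds; we have not implemented the protocols.

Table 2: Bounds on $\kappa_R(n)$.

| $n$ | $R=1$ | $R=2$ | $R=3$ | $R=n$ |
|---|---|---|---|---|
| 100 | 100 | 6.5 to 18.1 | 5.1 to 11.0 | 5.19 |
| 1000 | 1000 | 18.4 to 61.3 | 8.9 to 27.1 | 7.49 |

**Limitations.** The savings are in upload, or equivalently in total broadcast. Each client still downloads the earlier uploads. Unlike Pollen, our protocols need a dealer and handle neither dropouts nor active attacks. The polynomial in Theorem 4 has very high degree, and Theorem 5 gains only for very large $n$. The lower bound does not apply to computational privacy.

## 6 Conclusion

Under unconditional privacy, a one-round client must pay for the whole union. With $R$ label rounds the overhead falls to about $n^{1/R}$, even under arbitrary collusion. We leave open the exact constant for $1<R<n$, and whether LMPSU with short labels admits a polynomial saving while still hiding counts.

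## A PRELIMINARIES

**Fact 1.** *Let $P,P'$ have the same shape, the same column space and the same first $k\ge0$ columns. Then $P'=P\Theta$ for an invertible $\Theta$ that fixes $e_1,\dots,e_k$.*

*Proof.* Fix a basis of a complement, within the column space, of the span of the first $k$ columns. Column operations that never alter those $k$ columns reduce both matrices to those columns, followed by that basis, followed by zeros. □

**Generic Computation.** With a dealer, any Boolean circuit with private outputs can be evaluated with perfect privacy against any semi-honest coalition, at cost polynomial in $n$ and the circuit size (Goldreich et al., 1987; Beaver, 1991). We use this only in the index phase. With exponentially long keys, one-time truth tables shorten that phase to two rounds (Ishai et al., 2013).

## B PROTOCOL FIGURES

> **Figure 1: Executing a plan.**
>
> DEALER:
> 1. Sample independent uniform invertible matrices $T_i^r$ of order $c_i^r$. Put $Q_i^r=P_i^rT_i^r$, and let $E_i^r$ be the first $k_i^r$ columns of $(T_i^r)^{-1}$. Let $Q$ be all the $Q_i^r$ side by side.
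> 2. Sample a square block matrix $B$. Its block $B_{(j,q),(i,r)}$ is uniform if $q>r$ and zero otherwise.
> 3. Sample $\rho$, of the same width as the inputs, uniformly subject to $Q\rho=0$.
> 4. Give client $i$ its matrices $E_i^r$ and its block rows $B_i^r,\rho_i^r$. Give the server $D=Q(I-B)$.
>
> ROUND $r$: Client $i$ uploads $m_i^r=B_i^rm+E_i^rx_i^r+\rho_i^r$. Here $m$ stacks all uploads, and $B_i^rm$ involves only earlier rounds.
>
> OUTPUT: $Dm$.

> **Figure 2: LMPSU.** There are $N=ns$ *ports*, $s$ per client. Port $v$ carries one index with its label $x_v$, or is idle with $x_v=0$.
>
> DEALER:
> 1. Sample independent uniform $G,S_1,\dots,S_N\in GL_N(\mathbb F)$.
> 2. Sample $\xi_{vw}\in\mathbb F^d$ for all $v,w$, uniformly subject to $\xi_{wv}=-\xi_{vw}$ for $v\ne w$. Let $\Xi_v$ have rows $\xi_{v1},\dots,\xi_{vN}$.
> 3. Give $S_v\Xi_v$ to the owner of $v$. Share $G^{-1}$ and all $S_v^{-1}$ additively among the clients.
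>
> INDEX PHASE: Let $\Pi$ be the 0/1 matrix with a row for each index in the union, marking the ports that carry it. For an active port $v$, let the row vector $c_v$ mark the other ports with the same index. For an idle port, let $c_v=e_v$. By generic computation, give the server the union and $\Pi G^{-1}$, and give $c_vS_v^{-1}$ to the owner of $v$.
>
> LABEL ROUNDS: The owner of $v$ forms the row $z_v=x_v+c_v\Xi_v$. The server obtains $Gz$ through Figure 1, using the plan in the proof of Theorem 2.
>
> OUTPUT: The union and $(\Pi G^{-1})(Gz)$.

## C PROOFS

**Proof of Lemma 1 (Cost of One Round)**

Treat each party's randomness and index-phase view as part of its key. Then $\mathcal V_r(h)$ consists of the roles, the server's key, the uploads so far, and the inputs and keys of clients $j>h$. We use two symmetries.

- **(E)** Relabeling the clients changes no entropy, because the inputs are exchangeable and the roles are random.
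- **(P)** For $j\le h$, the pairs $(X_j,\mathcal V_R(h))$ and $(X_1,\mathcal V_R(h))$ have the same law. Indeed, swapping two honest inputs preserves the input law and, by privacy, the conditional law of the view.

Write $m_j$ for client $j$'s upload in round $r$, and $\mathcal V=\mathcal V_{r-1}$. For $1\le j\le n$ and $0\le h\le n$, put
$$c(j,h)=H(m_1\mid m_{>j},\mathcal V(h)).$$
This lies in $[0,\ell_r]$ and is nondecreasing in $j$. The view $\mathcal V(h-1)$ contains $\mathcal V(h)$ and $X_h$. So for $j\le h$, using (P) and then (E),
$$\begin{aligned}c(j,h)-c(j,h-1)&\ge I(m_1;X_h\mid m_{>j},\mathcal V(h))\\&=I(m_1;X_j\mid m_{>j},\mathcal V(h))\\&=I(m_j;X_1\mid m_{>j},\mathcal V(h)).\end{aligned}$$

Sum over $j\le J$, where $J\le h$. By the chain rule, the right side sums to $a_r(h)-I(X_1;m_{>J},\mathcal V(h))$. This is at least $a_r(h)-a_{r-1}(J)$, because $\mathcal V(J)$ determines both $m_{>J}$ and $\mathcal V(h)$.

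Let $\bar c(J,h)=\frac1J\sum_{j\le J}c(j,h)$, which is nondecreasing in $J$. The $h$-th term of the lemma is at most $\bar c(J(h),h)-\bar c(J(h),h-1)$. For $h>h_0$, this is at most $\bar c(J(h),h)-\bar c(J(h-1),h-1)$. The sum telescopes to at most $\bar c(J(n),n)\le\ell_r$. □

**Proof of Theorem 1 (Lower Bound)**

Put $\Lambda=L+\log n$, so that $a_r(h)\le H(X_1)\le\Lambda$.

For LMPSU, client 1's labels are independent of the index sets, the keys and the other labels, so $a_0(h)\le\log n$. The output leaves at most $n$ candidates for $X_1$, so $a_R(h)\ge L$. For broadcast, $a_0(h)=0$ and $a_R(h)\ge L-\log n$. In both cases,
$$a_R(h)-a_0(h)\ge L-\log n.$$
Lemma 1 with $h_0=1$ and $J\equiv1$ now gives the one-round bound.

In general, let $\Phi_r=\sum_{h=1}^n a_r(h)/h$. Apply Lemma 1 with $h_0=k$ and $J(h)=\lfloor h/k\rfloor$. Since $h\ge kJ(h)$ and $J$ takes each value at most $k$ times,
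$$\sum_{h\ge k}\frac{a_r(h)}h\le\frac1k\Big(\ell_r+\sum_{h\ge k}\frac{a_{r-1}(J(h))}{J(h)}\Big)\le\frac{\ell_r}k+\Phi_{r-1}.$$
Hence $\Phi_r-\Phi_{r-1}\le\ell_r/k+\Lambda H_{k-1}$. Sum over $r$ and use $\Phi_R-\Phi_0\ge(L-\log n)H_n$. □

*Remark.* Suppose privacy and correctness hold only up to error $\delta$. By coupling and Fano's inequality, each use of (P) or of correctness loses $O(\delta\Lambda+1)$ bits. The one-round bound then loses $O(n(\delta\Lambda+1))$, and the general bound loses $O(n(R+\log n)(\delta\Lambda+1))$. In particular, Corollary 1 is unchanged if $\delta\to0$ as $d\to\infty$.

**Proof of Lemma 2 (View of a Plan)**

Stacking the uploads gives $(I-B)m=Ex+\rho$, so $Dm=QEx=Y$. The matrix $I-B$ is invertible and maps $\ker D$ onto $\ker Q$. Hence, given $T$ and $B$, the transcript $m$ is uniform on $\{m:Dm=Y\}$. The corrupt pads are functions of $m,B_{\mathcal C},E_{\mathcal C}$ and $x_{\mathcal C}$. It therefore suffices to show that the listed data determine the law of $(D,B_{\mathcal C},E_{\mathcal C})$.

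They determine every $Z^r$, since $Z^R=0$ and $Z^{r-1}=\sum_{j\in\mathcal H}(U_j^r+Z^r)$. Block $(i,r)$ of $D$ is
$$Q_i^r-\sum_{q>r}\sum_jQ_j^qB_{(j,q),(i,r)}.$$
Given $T$ and $B_{\mathcal C}$, the terms with $j\in\mathcal H$ add an independent uniform element of $Z^r$ to each column. Also $Z^q\subseteq Z^r$ for $q>r$. So the conditional law of $D$ depends only on $B_{\mathcal C}$ and the matrices $Q_i^r\bmod Z^r$.

The matrices $B$ and $T_i^r$ are all independent. It remains to consider, for one pair $(i,r)$, the law of $Q_i^r\bmod Z^r$, jointly with $E_i^r$ if $i$ is corrupt. Let $P,P'$ be the $(i,r)$ matrices of two plans with the same listed data. Fact 1, applied modulo $Z^r$, gives $P'\equiv P\Theta$, where $\Theta$ fixes the input coordinates if $i$ is corrupt. Then $P'T\equiv P(\Theta T)$, and $\Theta T$ is uniform. For corrupt $i$, the matrices $(\Theta T)^{-1}$ and $T^{-1}$ have the same first $k_i^r$ columns. The two laws agree. □

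**Proof of Lemma 3 (Ownership Hiding)**

Let $N_i^r=\sum_{\alpha\in A_i^r}e_\alpha\otimes N_\alpha$. Applying $\gamma_b$ to (C2), for each $j\in\mathcal H$, gives $N_i^r\subseteq U_i^r+Z^r$.

Let $\bar U_i^r$ be $U_i^r$ computed with all honest vectors $g_{\alpha,j,b}$ replaced by zero. By (C1), this replacement changes each $\gamma_b(\psi)$ with $\psi\in\Psi_i^r$ by an element of $N_i^r$. Therefore
$$U_i^r+Z^r=\bar U_i^r+N_i^r+Z^r.$$
The first two summands depend only on the listed data. So does $Z^r$, by downward induction on $r$. □

**Proof of Theorem 2 (From Cascades to LMPSU)**

*Mixing.* Let the dealer hold $G\in\mathbb F^{N\times N}$, and let each client hold its $s$ rows of $z\in\mathbb F^{N\times d}$. Pad $d$ to a multiple of $|A|$, and cut $z$ into $|A|$ blocks of columns, one per type. Let $g_{\alpha,j,b}$ be the column of $G$ for port $b$ of client $j$.

By (C3), assign each $e_{\alpha,i}$ to one round $r$ with $e_{\alpha,i}\in\Psi_i^r$. Extend the assigned vectors to a basis of $\Psi_i^r$. Let $P_i^r$ list the images of this basis under $\gamma_1,\dots,\gamma_s$. The images of the assigned vectors are the input columns, and $\gamma_b(e_{\alpha,i})$ multiplies block $\alpha$ of the client's row $b$.

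Figure 1 then outputs the blocks of $Gz$ with the claimed upload. By Lemmas 2 and 3, the law of its view is determined by
$$G_{\mathcal C},\quad z_{\mathcal C},\quad\operatorname{colspan}G_{\mathcal H},\quad Gz.\tag{1}$$

For broadcast, take $G$ to be a uniform permutation matrix. The law of (1) then depends only on the corrupt messages and the honest multiset.

*Correctness of Figure 2.* The pads cancel among the ports of each index. So $\Pi z=\Pi x$, which is the list of summed labels.

*Privacy of Figure 2.* We may assume $\mathcal H\ne\emptyset$, so the index phase reveals only its outputs. Compare two inputs, unprimed and primed, with the same corrupt part and the same honest labeled union.

First, the corrupt material $\mathcal M=(S_v\Xi_v,\ c_vS_v^{-1})_{v\text{ corrupt}}$ has the same law for both. For a corrupt port $v$, the vectors $c_v$ and $c'_v$ agree on corrupt coordinates. Their honest parts are both zero or both nonzero, since the honest unions agree. So $c'_v=c_v\Theta_v$ for an invertible $\Theta_v$ acting only on honest coordinates. Substitute $(S_v,\Xi_v)\mapsto(S_v\Theta_v,\Theta_v^{-1}\Xi_v)$ for all corrupt $v$. The primed material after this substitution equals the unprimed material before it. The substitution preserves the joint law, because the $\xi_{vw}$ with $v$ corrupt and $w$ honest are independent and uniform.

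Second, $\mathcal M$ fixes $z_{\mathcal C}$. The keys $\xi_{vw}$ with both ports honest are independent of all corrupt $(S_v,\Xi_v)$. They add a uniform zero-sum pad to the honest ports of each index, and a uniform pad to each idle honest port. So given $\mathcal M$, the matrix $z_{\mathcal H}$ is uniform subject to
$$\Pi_{\mathcal H}z_{\mathcal H}=\Pi x-\Pi_{\mathcal C}z_{\mathcal C}.$$
The right side is the same for both inputs, and $G$ is independent of $(\mathcal M,z)$.

Third, $\Pi_{\mathcal H}$ and $\Pi'_{\mathcal H}$ have the same column space. By Fact 1, $\Pi'_{\mathcal H}=\Pi_{\mathcal H}\Theta$ with $\Theta$ invertible. Given $\mathcal M$, the map $(G_{\mathcal H},z_{\mathcal H})\mapsto(G_{\mathcal H}\Theta,\Theta^{-1}z_{\mathcal H})$ carries the unprimed law of $(G,z)$ to the primed one. It preserves (1), and the new matrix $G'$ satisfies $\Pi'G'^{-1}=\Pi G^{-1}$. The two views therefore have the same law. □

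**Proof of Theorem 3 (Ordering Cascade)**

Let $A$ be the set of orderings of $[n]$, with positions $1,\dots,n$. The intervals $I_r=[t_r,t_{r-1})$ partition these positions. Let $A_i^r$ consist of the orderings that place $i$ in $I_r$.

Encode $(\alpha,j)$ as a word with $j$ at position $0$, followed by $\alpha$ with its letter $j$ replaced by $*$. The words obtained are exactly the orderings of $[n]\cup\{*\}$ that do not begin with $*$. Concatenation of words extends linearly.

For nonempty $W\subseteq[n]$, we define a subspace $\mathcal K(W)$, of dimension $(|W|-1)!$, of the span of the orderings of $W$. For $|W|=1$, take the whole line. Otherwise fix isomorphisms $\iota_w:\mathbb F^{(|W|-2)!}\to\mathcal K(W-w)$ and put
$$\mathcal K(W)=\Big\{\sum_{w\in W}\iota_w(v_w)\cdot w\ :\ \sum_{w\in W}v_w=0\Big\}.$$
This has the stated dimension. Directly from the definition, for $|W|\ge2$ and $j,w\in W$:

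- **(a)** $\mathcal K(W)\subseteq\sum_{w'\in W}\mathcal K(W-w')\cdot w'$.
- **(b)** $\mathcal K(W-w)\cdot w\subseteq\mathcal K(W)+\mathcal K(W-j)\cdot j$.

We claim that every ordering $u$ of $W$ beginning with $j$ satisfies
$$u\in\mathcal K(W)+\sum_{W',z'}\mathcal K(W')\cdot j\cdot z',\tag{2}$$
where $W'$ ranges over nonempty subsets of $W-j$, and $z'$ over orderings of the rest of $W-j$. This is trivial for $|W|=1$. Otherwise write $u=u'\cdot w$, apply induction to $u'$, append $w$, and use (b).

Let $\Psi_i^r$ be spanned by two families:

1. the words that begin with $i$ and have $*$ in $I_r$;
2. the spaces $\mathcal K(W)\cdot z$ with $|W|=t_r$, where $z$ orders the remaining letters so that $i$ occupies a position of the full word in $I_r$.

Conditions (C1) and (C3) are immediate. For (C2), take the word of $(\alpha,j)$ with $\alpha\in A_i^r$. If $j=i$, it lies in $\Psi_i^r$. If $*$ comes before position $t_r$, it lies in $\Psi_j^q$ for some $q>r$.

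Otherwise the word is $u\cdot z$, where $u$ orders a set $W\subseteq[n]$ of size $t_r$ and begins with $j$. Apply (2) and append $z$. The space $\mathcal K(W)\cdot z$ lies in $\Psi_i^r$. In $\mathcal K(W')\cdot j\cdot z'\cdot z$, the letter $j$ has position $|W'|\in[1,t_r)$, which lies in $I_q$ for some $q>r$. Since $|W'|\ge t_q$, repeated use of (a) puts this space inside $\Psi_j^q$. This proves (C2).

Finally, fix $p\in I_r$ and write $t=t_r$. The first family has $(n-1)!$ words with $*$ at $p$. There are $(n-t)(n-1)!$ words with $i$ at $p$ and $*$ at a position at least $t$. They form groups of $t!$ words with a common $(W,z)$, and each group contributes dimension $(t-1)!$. So position $p$ contributes at most
$$(n-1)!\Big(1+\frac{n-t}{t}\Big)=\frac{n!}{t}.$$
Sum over $p$ and $r$, and divide by $|A|=n!$. □

**Proof of Corollary 1 (Rounds versus Upload)**

Letting $d\to\infty$ in Theorem 1 gives $\kappa_1\ge n$ and $\kappa_R\ge k(H_n-RH_{k-1})$. The choice $k=1$ gives $\kappa_R\ge H_n$.

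Put $x=n^{1/R}$. If $x<5$, the bound $H_n$ suffices. Otherwise take $k=\lfloor x/5\rfloor\ge x/10$. Then $H_{k-1}\le\ln k+0.58\le\ln x-1$. Since $H_n\ge R\ln x$, we get $\kappa_R\ge kR\ge Rx/10$.

For the upper bound, use Theorems 2 and 3 with $y=(n+1)^{1/R}$ and $t_r=\lceil y^{R-r}\rceil$. Every $p\in I_r$ satisfies $p<yt_r$. So the cost $\sum_r\sum_{p\in I_r}1/t_r$ is at most both $Ry$ and $yH_n$. The choice $(t_0,t_1)=(n+1,1)$ costs $n$. For $R\ge n$, the choice $t_r=\max\{n+1-r,1\}$ costs $H_n$. □

**Proof of Theorem 4 (Polynomial Cascade)**

Choose $\eta\in(0,1/2)$ with binary entropy $h_2(\eta)\le\varepsilon$. Put $\mu=\lceil(\log n)/R\rceil$, $\mu_r=(r-1)\mu$ and $\nu=\lceil2^{(R+1)/\eta}\rceil$.

*Designs.* For $2\le r\le R$, greedily choose $n$ words in $[\nu]^{\mu_r}$ that pairwise agree in at most $\eta\mu_r$ places. This succeeds because each word excludes at most a fraction $2^{\mu_r}\nu^{-\eta\mu_r}\le2^{-R\mu_r}\le1/n$ of all words. Let $\Delta_j^r\subseteq[\mu_r]\times[\nu]$ be the graph of word $j$, and let $\Delta_j^1=\emptyset$.

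*Guards and colors.* Let $A_r=\{0,1\}^{[\mu_r]\times[\nu]}$. Client $j$ *guards* $\beta\in A_r$ if $\beta$ has at most $\eta\mu_r$ ones on $\Delta_j^r$. Each client guards at most a fraction $2^{-(1-\varepsilon)\mu_r}$ of $A_r$. Every client guards the single point of $A_1$.

The *color* of $(\beta,j)$ consists of $\beta$ with $\Delta_j^r$ zeroed, together with the erased string in $\{0,1\}^{\mu_r}$. There are at most $2^{\mu_r}|A_r|$ colors. If a different pair $(\beta',j')$ has the same color, then $j'\ne j$ and $\beta'$ vanishes on $\Delta_j^r\setminus\Delta_{j'}^r$. Hence $j$ guards $\beta'$.

*The cascade.* Let $A=A_1\times\dots\times A_R$ and $A_i^r=\{\alpha:i\text{ guards }\alpha_r\}$. Define
$$\varphi^R(\alpha,j)=e_{\alpha,j},\qquad\varphi^{r-1}(\alpha,j)=\sum_{(\beta,j')}\varphi^r(\alpha[r\leftarrow\beta],j').$$
The sum is over all pairs with the color of $(\alpha_r,j)$, and $\alpha[r\leftarrow\beta]$ is $\alpha$ with coordinate $r$ replaced by $\beta$. Let $\Psi_i^r$ be spanned by the $\varphi^r(\alpha,j)$ with $\alpha\in A_i^r$ and $j\in[n]$. Add all the $e_{\alpha,i}$ to $\Psi_i^1$, which gives (C3).

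By downward induction, $\varphi^r(\alpha,j)$ is supported on types that agree with $\alpha$ in coordinates $1,\dots,r$. This gives (C1). The guarding property gives $\varphi^{q-1}(\alpha,j)-\varphi^q(\alpha,j)\in\Psi_j^q$, and summing over $q>r$ gives (C2).

*Cost.* For $r<R$, the vector $\varphi^r(\alpha,j)$ depends on $(\alpha_{r+1},j)$ only through its color. For $r=R$, we use $n\le2^{\mu_{R+1}}$. In both cases,
$$\dim\Psi_i^r/|A|\le1+2^{\mu_{r+1}-(1-\varepsilon)\mu_r}\le1+2^{\mu+\varepsilon R\mu}=O(n^{1/R+\varepsilon}).$$
Also $|A|\le2^{\nu R^2\mu}=n^{O(1)}$, and every step enumerates a set of polynomial size. Theorem 2 gives the protocol. □

**Proof of Theorem 5 (Subquadratic Anonymous Broadcast)**

Work over $\mathbb F=\mathbb F_2$. Choose $\mu$ with $9^\mu\le n<9^{\mu+1}$. Split the clients into $K=3^\mu$ nearly equal classes, which act as the parties. Name both the classes and the types by $\{1,2,3\}^\mu$, so that $\mathbb F^{A\times[K]}=(\mathbb F^{3\times3})^{\otimes\mu}$.

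*The spaces.* Let $\mathcal W\subseteq\mathbb F^{3\times3}$ be the three-dimensional span of the vectors $e_{a,a'}-e_{a',a}$. For each class $u$, define:

- $A_u^1=A$. The space $\Psi_u^1$ is the sum of all tensor products with at least $\mu/2$ factors equal to $\mathcal W$ and the others equal to $\mathbb F^{3\times3}$.
- $A_u^2$ is the set of types that agree with $u$ in at least $\mu/2$ places, and $\Psi_u^2=\mathbb F^{A_u^2\times[K]}$.

Condition (C1) is clear, and so is (C2) for $r=2$. For $r=1$, expand
$$e_{\alpha,u}=\bigotimes_{c=1}^{\mu}\big[(e_{\alpha_c,u_c}-e_{u_c,\alpha_c})+e_{u_c,\alpha_c}\big].$$
A term that takes the first summand at least $\mu/2$ times lies in the first-round space, which is common to all classes. Every other term lies in $\Psi_u^2$. This proves (C2).

Extend a basis of $\mathcal W$ to one of $\mathbb F^{3\times3}$ and count product basis vectors. With $X\sim\mathrm{Bin}(\mu,1/3)$, both $\Psi_u^1$ and $\Psi_u^2$ have dimension
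$$9^\mu\Pr[X\ge\mu/2]\le9^\mu\,2^{-\mu/2}\,\mathbb E[2^X]=72^{\mu/2}\le n^{0.9733}.$$

*The plan.* Give every pair (type, class) $\lambda=55+\lceil\sigma+\log n\rceil$ ports. The dealer draws an independent uniform type $\alpha_i$ for each client. In order of $i$, it assigns client $i$ the next free port $b_i$ of $(\alpha_i,u_i)$, where $u_i$ is the client's class. It aborts if the ports run out. Each load is binomial with mean at most $10$, so this has probability at most $n(10e/\lambda)^\lambda\le2^{-\sigma}$.

Independently for each $\alpha$, let the vectors $(g_{\alpha,u,b})_{u,b}$ be the unit vectors of $\mathbb F^{K\lambda}$ in uniformly random order. Let $P_i^r$ list the images under $\gamma_1,\dots,\gamma_\lambda$ of a basis of $\Psi_{u_i}^r$. In round 1, prepend the single input column $\gamma_{b_i}(e_{\alpha_i,u_i})$.

Run Figure 1 with each message as a row of width $L$. The output holds the messages in distinct rows, with zeros elsewhere. Since $n$ is known, this determines their multiset. Each client uploads at most $(2\lambda n^{0.9733}+1)L=O(n^{0.974}\sigma L)$ bits.

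*Privacy.* Apply Lemma 3 to the classes, calling a class honest if it has an honest member. By (C2), an honest client's input column does not enlarge $U_i^1+Z^1$. By Lemma 2, the law of the view is therefore determined by the corrupt messages and three further items:

1. the vectors $g_{\alpha,u,b}$ of the wholly corrupt classes, which also determine each $N_\alpha$;
2. the input columns of the corrupt clients;
3. the output.

Condition on types that cause no abort. Within each type, the ports of wholly corrupt classes and the occupied ports of the other classes go to uniformly random distinct rows. So the joint law of the three items depends only on the corrupt types and messages and on the multiset $\{(\alpha_i,x_i):i\in\mathcal H\}$.

A simulator can sample these data from the corrupt messages and the honest multiset, by drawing independent uniform types. Under the natural coupling, its output differs from the real view only when the dealer aborts. □
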